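# Faster than root-n robust estimation for partially linear models with large-dimensional covariates and irregular errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a partially linear model with $p$ covariates, at most $k$ of them active. The errors are independent of the covariates and have an unknown continuous law. We assume well-conditioned sub-Gaussian covariates, $s$-Hölder nuisance functions of $d$ variables with $s>d/2$, $k\le n^{1-c}$ and $\log p=n^{o(1)}$. We construct an estimator that uses $k$ and $s$ but no knowledge of the error law. It selects the true model and is asymptotically normal when the nonzero coefficients exceed its standard error by a logarithmic factor. If the error law has an edge of order $\alpha\in[1,2)$, a jump of the density being the case $\alpha=1$, the standard error is at most
$$n^{o(1)}\max\{n^{-(2s+d)/(2\alpha s+2d)},\ k^{1/\alpha-1/2}n^{-1/\alpha}\},$$
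which is polynomially smaller than $n^{-1/2}$. This rate is optimal up to the factor $n^{o(1)}$ when the density has finitely many singular points, none stronger than the edge. If the Fisher information is finite and $k\log^{10}(np)=o(\sqrt n)$, the same estimator attains the information bound.

**Keywords** partially linear models, oracle property, nonregular errors, adaptive estimation, minimax rate, SCAD

**MSC(2010)** 62F35, 62G35, 62C20

## 1 Introduction

Suppose that we observe $n$ independent copies of $(x,z,Y)\in\mathbb R^p\times[0,1]^d\times\mathbb R$, where
$$Y=\beta^\top x+\nu(z)+\varepsilon. \tag{1.1}$$
The baseline $\nu$ is unknown. The error $\varepsilon$ is independent of $(x,z)$ and has an unknown law $F$. The set $S=\{j:\beta_j\ne0\}$ has at most $k$ elements, and both $k$ and $p$ may grow with $n$. Write $m(z)=E(x\mid z)$, $\tilde x=x-m(z)$ and $\Sigma=\operatorname{var}(\tilde x)$.

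Zhu, Li and Cui [24] fit (1.1) by applying a fixed convex loss and the SCAD penalty [10] to partial residuals. Their main result, Theorem 5, gives sparsity and root-$n$ asymptotic normality for $p=o(\sqrt n)$. The limit is free of penalty bias when the nonzero coefficients are of larger order than $\sqrt{p/n}$. Robust oracle properties have since been proved in much higher dimension for linear models [16, 19], and for partially linear additive models [3, 21]. Normal limits with more than $\sqrt n$ free parameters appear in [15, 18]. All these limits are at the rate $n^{-1/2}$. So is the efficient limit for an unknown $F$ with finite Fisher information [2, 8].

Many common error laws, including the uniform, exponential and Pareto laws, have infinite Fisher information. In parametric models they permit faster rates [4, 12]. Regression with uniform errors in growing dimension is studied in [23]. Adaptation to unknown irregular noise is studied in [6, 14] for location, and in [5] for linear regression. With one-sided errors, a regression function can also be estimated unusually fast [13]. The closest semiparametric result known to us is that of Reiss and Selk [20]. They obtain the rate $n^{-(2s+1)/(2s+2)}$ for linear functionals of a univariate support boundary, and this exponent is a special case of ours. We know of no earlier determination of the rate for $\beta$ in (1.1) under irregular errors.

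This paper improves the rate in the oracle property. Suppose that $F$ has an edge of order $\alpha\in[1,2)$ in the sense of Condition (C5), and put
$$r_n=\max\{n^{-s/(\alpha s+d)},(k/n)^{1/\alpha}\},\qquad \delta_n=n^{-1/2}r_n^{1-\alpha/2}. \tag{1.2}$$
Thus $\delta_n$ is the maximum displayed in the abstract. We obtain a normal limit with standard error at most $n^{o(1)}\delta_n$, and exact selection of coefficients of size $n^{o(1)}\delta_n$. The position and order of the edge are unknown. The edge may lie inside the support of $F$, and $F$ needs no moments. Under Condition (C6), which excludes stronger singularities, no method improves on $\delta_n$.

The results allow $k\le n^{1-c}$ and $\log p=n^{o(1)}$, which contains the range of [24]. They require smoothness $s>d/2$ of $\nu$ and $m$; for $s=2$ this is the restriction $d\le3$ implied by the bandwidth conditions of [24]. They also require sub-Gaussian covariates, whereas [24] assumes fourth moments. The estimator is necessarily different, since the fixed losses of [24] give the rate $n^{-1/2}$ exactly.

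Several ingredients are borrowed: pseudo-responses [7], undersmoothed series regression [9], and scores with vanishing higher derivatives in expectation [1, 17]. We use them in a scheme that alternately refines the regression fit and examines the error law at a finer scale. The lower bound builds on the shifting argument behind Stam's inequality [22].

Section 2 describes the estimator. Section 3 treats variable selection and optimality, Section 4 gives examples, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 An adaptive robust estimation procedure

Put $L=\log(np)$, $\ell=\log L$ and $n_0=\lfloor n/L^2\rfloor$. A *block* is a set of $n_0$ observations not used before. Let $\mathcal V_J$ consist of the functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-J}$.

Fix $J'$ with $2^{J'd}\asymp n/L^4$. For a set of $n'$ observations with design matrix $X$, let $P$ be the orthogonal projection onto $\{(g(z_i))_i:g\in\mathcal V_{J'}\}$, and let $P^\perp$ be its complement. Given responses $Y^*$, define
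$$V=P^\perp X,\qquad \widehat\Sigma=V^\top V/n',\qquad \mathcal L(b)=\|P^\perp(Y^*-Xb)\|^2/(2n').$$

### 2.1 An estimate of $\beta$

Fix functions $\psi_1,\psi_2,\ldots$ whose span is dense in the test function space $C_c^\infty(\mathbb R)$. Let $M\le\ell$ be the largest integer such that $\psi_1,\ldots,\psi_M$ are supported in $[-\ell,\ell]$ and their derivatives of orders $0,\ldots,M+1$ are bounded by $\ell$. Then $M\to\infty$.

Suppose that a pilot fit $(\bar\beta,\bar g)$ and a tolerance $\tau$ are given. The candidate scores are
$$\psi(y)=\ell^{-1}\sum_{l\le M}a_l\psi_l\{(y-\theta)/r\},\qquad \sum_l|a_l|\le1,$$
where $\theta\in\tau\mathbb Z\cap[-n,n]$, $r\in\{1,\frac12,\frac14,\ldots\}$ and $r\ge L^6\tau$.

On a block, compute the residuals $\hat\varepsilon_i=Y_i-\bar\beta^\top x_i-\bar g(z_i)$. Let $\hat\pi$ be the fraction of them in the window $A=\{y:|y-\theta|\le(\ell+1)r\}$. Let $\hat\gamma$ be the empirical mean of $\psi'(\hat\varepsilon_i)$, let $\hat v$ be the empirical variance of $\psi(\hat\varepsilon_i)$, and set $\hat\sigma^2=\hat v/\hat\gamma^2$. The score is *admissible of order* $q\in\{1,\ldots,M\}$ if
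$$n_0\hat\pi\ge kL^{10},\quad \min(r\hat\gamma,\hat v)\ge\hat\pi/L,\quad \hat\sigma^2\ge k/n,\quad \sum_i\psi^{(j)}(\hat\varepsilon_i)=0\ \ (2\le j\le q). \tag{2.1}$$
Its bias index is $\widehat B=L\tau(4\tau/r)^q$. On further observations it defines the pseudo-responses
$$Y_i^*=\bar\beta^\top x_i+\bar g(z_i)+\psi(\hat\varepsilon_i)/\hat\gamma. \tag{2.2}$$

**Step 1.** Let $J_0$ be the smallest integer with $2^{J_0(s-d/2)}\ge L^9$. Put $b_0=2^{-J_0s}$ and $\rho(y)=\sqrt{1+y^2}$. On a block, obtain the first pilot by minimizing
$$n_0^{-1}\sum_i\rho\{Y_i-b^\top x_i-g(z_i)\}+b_0k^{-1/2}\|b\|_1$$
over $b\in\mathbb R^p$ and $g\in\mathcal V_{J_0}$.

**Step 2.** For $t=0,1,\ldots$, put $\tau=\tau_t=2^{-t}L^{-6}$ and $N_t=(L/\tau)^{d/s}+k$. On a block, look for an admissible score with
$$\hat\sigma^2N_t\le n\tau^2L^{-8}. \tag{2.3}$$
If there is none, set $T=t$ and go to Step 3. Otherwise choose one and form (2.2) on two more blocks. On the first, let the new $\bar\beta$ minimize $\mathcal L(b)+\tau L^{-2}k^{-1/2}\|b\|_1$. On the second, let the new $\bar g$ be the least squares fit of $Y_i^*-\bar\beta^\top x_i$ in $\mathcal V_J$, where $2^{-Js}\asymp\tau/L$.

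**Step 3.** Among the admissible scores of round $T$ that satisfy
$$\widehat B\le\hat\sigma/(L\sqrt n), \tag{2.4}$$
take one with the smallest $\hat\sigma$. Form (2.2) and $\mathcal L$ on all remaining observations.

In the theorems, $\hat\sigma$ and $\mathcal L$ refer to Step 3. Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and let $I(F)=\infty$ otherwise. The first theorem gives the size of the standard error $\hat\sigma/\sqrt n$.

**Theorem 1.** *Assume (C1)–(C4).*

*(i) With probability tending to one, Step 3 finds a score and $\hat\sigma\le C$ for a constant $C$.*

*(ii) If $kL^{10}=o(\sqrt n)$, then $\hat\sigma^2\to1/I(F)$ in probability.*

*(iii) If (C5) holds, then $\Pr(\hat\sigma/\sqrt n\le n^\eta\delta_n)\to1$ for every $\eta>0$.*

The second theorem needs neither sparsity nor a minimum signal.

**Theorem 2.** *Assume (C1)–(C4) with $k=p$, and let $\widehat\beta$ minimize $\mathcal L$. If $A_n$ has a fixed number of rows and $A_nA_n^\top\to G$, then*
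$$\sqrt n\,\hat\sigma^{-1}A_n\Sigma^{1/2}(\widehat\beta-\beta)\xrightarrow{\mathcal D}N(0,G).$$

In [24], the place of $\hat\sigma^2$ is taken by a positive constant $\sigma_0^2/\gamma^2$ determined by the loss. By the information inequality, that constant is at least $1/I(F)$. Hence our asymptotic variance is never larger in case (ii) of Theorem 1, and it is smaller by a power of $n$ in case (iii).

### 2.2 An estimate of $\nu(\cdot)$

Let $\hat\nu$ be the last pilot $\bar g$. Since $F$ is not centred, $\nu$ is identified only up to an additive constant.

**Theorem 3.** *Under (C1)–(C5), $\inf_{\omega\in\mathbb R}\|\nu-\hat\nu-\omega\|_\infty\le L^{29}r_n$ with probability tending to one.*

## 3 Penalized estimation

### 3.1 Variable selection

Let $p_\lambda$ be the SCAD penalty with shape parameter $\ell+2$, that is,
$$p_\lambda(0)=0,\qquad p_\lambda'(y)=\min\Big[\lambda,\frac{\{(\ell+2)\lambda-y\}_+}{\ell+1}\Big].$$
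Take $\lambda=\ell\hat\sigma\sqrt{L/n}$ and consider
$$\mathcal L(b)+\sum_jp_\lambda(|b_j|). \tag{3.1}$$
A point $b$ is stationary if $-\partial_j\mathcal L(b)=p_\lambda'(|b_j|)\operatorname{sign}(b_j)$ when $b_j\neq0$, and $|\partial_j\mathcal L(b)|\le\lambda$ when $b_j=0$.

### 3.2 Asymptotic properties

**Theorem 4.** *Assume (C1)–(C4). Let $\sigma_n$ be numbers with $\Pr(\hat\sigma\le\sigma_n)\to1$, and suppose that $\min_{j\in S}|\beta_j|\ge L\sigma_n/\sqrt n$. With probability tending to one, (3.1) has exactly one stationary point $\widehat\beta$ with at most $k$ nonzero entries. It has the following properties.*

*(i) Sparsity: the support of $\widehat\beta$ equals $S$ with probability tending to one.*

*(ii) Asymptotic normality: if $A_n$ has a fixed number of rows and $A_nA_n^\top\to G$, then*
$$\sqrt n\,\hat\sigma^{-1}A_n\Sigma_{SS}^{1/2}(\widehat\beta_S-\beta_S)\xrightarrow{\mathcal D}N(0,G).$$

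*Under (C5), the signal condition holds whenever $\min_{j\in S}|\beta_j|\ge n^\eta\delta_n$ for some fixed $\eta>0$.*

The next theorem shows that neither the rate nor the signal condition can be improved by a power of $n$.

**Theorem 5.** *Assume (C1)–(C3) and (C6). There is $c>0$ such that, for all large $n$ and some $j\le k$,*
$$\inf_{\tilde\beta}\sup_{\beta,\nu}\Pr(|\tilde\beta_j-\beta_j|\ge c\delta_n)\ge\tfrac13,\qquad \inf_{\tilde S}\sup_{\beta,\nu}\Pr(\tilde S\ne S)\ge\tfrac13 .$$
*In both suprema $\nu$ ranges over the Hölder ball of (C3). In the first, $\beta$ has support $\{1,\ldots,k\}$ and nonzero entries in $[1/2,2]$. In the second, $\beta$ has at most $k$ nonzero entries, each of size at least $c\delta_n$. The procedures may depend on $F$ and on the law of $(x,z)$.*

## 4 Examples

Conditions (C5) and (C6) hold with $\alpha=1$ for the uniform, exponential, half-normal and Pareto laws. They continue to hold when such a law is mixed with a contaminating law of finite Fisher information, for example 10% Cauchy outliers. They hold with $\alpha\in(1,2)$ for gamma and Weibull laws of shape $\alpha$. For $s=2$, the rate $\delta_n$ is the larger of the baseline term and the covariate term in the table.

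| Edge order | Baseline, $d=1$ | Baseline, $d=2$ | Baseline, $d=3$ | Covariate term |
|---|---|---|---|---|
| $\alpha=1$ | $n^{-5/6}$ | $n^{-3/4}$ | $n^{-7/10}$ | $k^{1/2}n^{-1}$ |
| $\alpha=3/2$ | $n^{-5/8}$ | $n^{-3/5}$ | $n^{-7/12}$ | $k^{1/6}n^{-2/3}$ |

For instance, with $d=2$ and exponential errors, the rate improves from $n^{-1/2}$ to $n^{-3/4+o(1)}$ throughout the range $p=o(\sqrt n)$.

With a jump in the density and fixed $p$, an oracle that knows $\nu$ and $F$ faces a parametric problem with rate $n^{-1}$ [4]. Theorem 5 shows that this rate is unattainable when $\nu$ is unknown. So the equivalence in [24] between known and unknown baselines, stated there for a fixed loss, does not extend to optimal procedures.

## 5 Discussion

Under (C1)–(C6), the results determine the optimal exponent for both estimation and selection. A factor $n^{o(1)}$ remains between the upper and lower bounds. We have not determined the rate for unbounded densities, where $\alpha<1$. For finite Fisher information, we prove efficiency only when $kL^{10}=o(\sqrt n)$. For larger $k$ we prove normality with bounded $\hat\sigma$.

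The procedure takes $k$ and $s$ as inputs. Its logarithmic factors were chosen for the proofs and are too large for ordinary sample sizes. We make no claim about its numerical performance or computational cost.

## Appendix  Proofs of theorems

### Appendix A  Regularity conditions

The law $F$ and the positive constants $d,s,\kappa,c_0$ are fixed. Everything else may vary with $n$.

**(C1)** The error is independent of $(x,z)$, and $F$ has no atoms.

**(C2)** For every unit vector $h$, $E[\exp\{(h^\top x)^2/\kappa\}\mid z]\le2$ and $h^\top\Sigma h\ge1/\kappa$. The density of $z$ on $[0,1]^d$ lies between $1/\kappa$ and $\kappa$.

**(C3)** The functions $\nu,m_1,\ldots,m_p$ lie in the $s$-Hölder ball of radius $\kappa$, and $s>d/2$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz.

**(C4)** $1\le k\le\min(p,n^{1-c_0})$ and $L=n^{o(1)}$.

**(C5)** For some $\alpha\in[1,2)$ and $y_0\in\mathbb R$, $|F(y_0\pm y)-F(y_0)|/y^\alpha\to c_\pm<\infty$ as $y\downarrow0$. Here $c_++c_->0$, and $c_+\ne c_-$ if $\alpha=1$.

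**(C6)** $F$ has a density $f$ that is locally absolutely continuous outside a finite nonempty set. If $D(y)$ is the distance from $y$ to that set, then for the $\alpha\in[1,2)$ used in (1.2),
$$\int_{D\le r}f+r^2\int_{D>r}f'^2/f\le Cr^\alpha\qquad(0<r\le1).$$

Below, $n$ is large, and $c,C$ are positive constants independent of $n$. "With high probability" (whp) means with probability at least $1-C/n$, conditionally on the blocks already used. We intersect only $O(\log n)$ such events.

We use three standard facts.

- By Bernstein's inequality, a sum of independent centred variables bounded by $B$, with total variance $v$, is at most $C(\sqrt{vL}+BL)$ in absolute value. This holds whp simultaneously for any $(np)^{O(1)}$ such sums.
- Each function in (C3) is within $C2^{-Js}$ of $\mathcal V_J$ in the supremum norm.
- $I(F)=\sup(\int\psi'dF)^2/\int\psi^2dF$, the supremum being over $\psi\in C_c^1$ with $\int\psi^2dF>0$ [11, Chapter 4, Theorem 4.2].

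### Appendix B  Five lemmas

Call a pilot *$\tau$-accurate with offset $\omega$* if
$$\|\bar\beta-\beta\|\le\tau/L,\qquad \|\nu-\bar g-\omega\|_\infty\le\tau.$$
By (C2), whp all new residuals then have the form
$$\hat\varepsilon_i=\varepsilon_i+\omega+\Delta_i,\qquad |\Delta_i|\le2\tau, \tag{B.1}$$
where $\Delta_i$ is a function of $(x_i,z_i)$. We truncate this function to $[-2\tau,2\tau]$ when taking expectations. Whp the truncation changes no observation.

**Lemma 1.** *With probability tending to one, the first pilot is $L^{-6}$-accurate, with an offset depending only on $F$.*

*Proof.* Let $\omega$ solve $E\rho'(\varepsilon+\omega)=0$, and put $H(y)=E\{\rho(\varepsilon+\omega+y)-\rho(\varepsilon+\omega)\}$. Since $H''$ is continuous with values in $(0,1]$,
$$c(y^2-y^4)\le c\min(y^2,1)\le H(y)\le y^2/2.$$
Choose $\nu_0\in\mathcal V_{J_0}$ with $\|\nu-\nu_0\|_\infty\le Cb_0$. Write $b=\beta-u$ and $g=\nu_0-\omega-g_1$. The residual is $\varepsilon+\omega+\Delta$, where $\Delta=u^\top x+g_1+\nu-\nu_0$.

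Put $h=\|u\|+\|g_1\|_{L_2}$ and consider the sphere $h+\|u\|_1/\sqrt k=Lb_0$. On and inside it, $\|u\|\le L^{-8}$ and $\|g_1\|_\infty\le C2^{J_0d/2}Lb_0\le CL^{-8}$.

The quantity $E(u^\top x+g_1)^2$ is at least $u^\top\Sigma u$, and also at least $\frac12Eg_1^2-C\|u\|^2$. Hence $E\Delta^2\ge ch^2-Cb_0^2$. Moreover $E\Delta^4=o(h^2+b_0^2)$. So the expected loss exceeds its value at $(u,g_1)=0$ by at least $ch^2-Cb_0^2$.

By symmetrization and contraction, the expected supremum over the sphere of the centred empirical increment is at most
$$CLb_0\{(kL+2^{J_0d})/n_0\}^{1/2}=o(b_0^2),$$
because $1/b_0$ and $2^{J_0d}$ are bounded by powers of $L$. The penalty increases by at least $b_0(\|u\|_1/\sqrt k-2\|u\|)\ge b_0(Lb_0-3h)$.

With probability tending to one, the criterion on the sphere therefore exceeds its value at the centre by at least $ch^2-3b_0h+(L-C)b_0^2>0$. By convexity, every minimizer lies inside. □

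Every candidate satisfies $|\psi^{(j)}|\le r^{-j}1_A$ for $j\le M+1$, so $r\hat\gamma\le\hat\pi$ and $\hat v\le\hat\pi$. For an admissible score, (2.1) then gives
$$\hat\sigma^2\ge\frac{\hat\pi}{L\hat\gamma^2}\ge\frac r{L\hat\gamma}\ge\frac{r^2}L\ge L^{11}\tau^2,\qquad \hat\sigma\le\frac{Lr}{\sqrt{\hat\pi}}. \tag{B.2}$$
Thus (2.3) implies $N_t\le n$. Every visited round has $\tau\ge n^{-s/d}/2$, so $T=O(\log n)$ and Step 3 uses $n\{1-o(1)\}$ observations.

**Lemma 2.** *Suppose that the pilot of a round is $\tau$-accurate with offset $\omega$. Whp, every admissible score satisfies $\hat\sigma^2\ge\{1-o(1)\}/I(F)$, and on new observations obeying (B.1) it gives*
$$Y_i^*=\beta^\top x_i+\nu(z_i)-\omega'+\xi_i+R_i,\qquad |\omega'-\omega|\le2L.$$
*Given the covariates, the $\xi_i$ are independent and centred, with variances $\hat\sigma^2\{1+o(1)\}$ uniformly in $i$. Moreover,*
$$|\xi_i|\le2\min\Big\{\frac{\hat\sigma\sqrt{n_0/k}}{L^4},\frac{\hat\sigma^2}{L^5\tau}\Big\},\qquad |R_i|\le C\Big(\frac{\hat\sigma}{L^4\sqrt n}+\widehat B\Big). \tag{B.3}$$

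*Proof.* There are $n^{O(1)}$ pairs $(\theta,r)$. For each, apply Bernstein's inequality to $1_A$, to the rescaled dictionary functions and their derivatives, and to products of two dictionary functions. After normalization, all are bounded by $1_A$.

It follows that whp, whenever $n_0\hat\pi\ge L^{10}$, we have $\Pr(\hat\varepsilon\in A)\le2\hat\pi$. Also, the empirical means of $r^j\psi^{(j)}$ and $\psi^2$ are within $C\sqrt{\hat\pi L/n_0}$ of their expectations. This is uniform in the coefficients because $\sum|a_l|\le1$. Since $4\tau\le r$,
$$E\sup_{|y|\le2\tau}|\psi^{(j)}(\varepsilon+\omega+y)|\le2\hat\pi r^{-j}\qquad(j\le M+1). \tag{B.4}$$
For $|y|\le2\tau$, the variance of $\psi(\varepsilon+\omega+y)$ therefore differs from $\hat v$ by at most $C\hat\pi L^{-4}=o(\hat v)$.

Let $\Gamma(y)=E\psi(\varepsilon+\omega+y)/\hat\gamma$. By (2.1) and (B.2),
$$r^j|E\Gamma^{(j)}(\Delta)-1_{\{j=1\}}|\le\Lambda_0:=CL^2\hat\sigma/\sqrt n\qquad(1\le j\le q).$$
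Put $D_j=r^j\sup_{|y|\le2\tau}|\Gamma^{(j)}(y)-1_{\{j=1\}}|$. The mean value theorem gives $D_j\le\Lambda_0+(4\tau/r)D_{j+1}$ for $1\le j\le q$. By (B.4), $D_{q+1}\le2\hat\pi/\hat\gamma\le2Lr$. Hence
$$D_1\le2\Lambda_0+2Lr(4\tau/r)^q. \tag{B.5}$$

Set
$$\xi_i=\psi(\hat\varepsilon_i)/\hat\gamma-\Gamma(\Delta_i),\qquad R_i=\Gamma(\Delta_i)-\Gamma(0)-\Delta_i,\qquad \omega'=\omega-\Gamma(0).$$
These give the stated representation, and $|\Gamma(0)|\le2L$ by (B.4). We have $|\xi_i|\le2/\hat\gamma$ and $|R_i|\le2\tau D_1/r$. So (2.1), (B.2) and (B.5) yield (B.3).

The same bounds give $D_1/r\to0$, so $\Gamma'(0)\to1$. If $I(F)<\infty$, integration by parts and the Cauchy–Schwarz inequality give $\Gamma'(0)^2\le I(F)\hat\sigma^2\{1+o(1)\}$. □

**Lemma 3.** *Suppose that the pilot of a round is $\tau$-accurate with $|\omega|\le\sqrt n$. Fix $q$ and $\eta>0$. The following hold whp, with constants that may depend on $q$ and $\eta$.*

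*(i) There is an admissible score of order $q$ with $r=1$ and $\hat\sigma\asymp1$. For $q=1$, it can be chosen with $\hat\sigma^2\le1/I(F)+\eta$.*

*(ii) Under (C5), there is a constant $r_0>0$ with this property. For every dyadic $r\in[L^6\tau,r_0]$ with $nr^\alpha\ge kL^{13}$, there is an admissible score of order $q$ and scale $r$ with $\hat\sigma^2\asymp r^{2-\alpha}$.*

*Proof.* We begin with (ii). Let $\mu_r$ be $r^{-\alpha}$ times the law of $(\varepsilon-y_0)/r$. As $r\to0$, it converges vaguely to the measure $\mu$ with density $\alpha c_\pm|y|^{\alpha-1}$ on the two half-lines. Consider
$$\mathcal T_\mu\phi=\Big(\int\phi'd\mu,\ldots,\int\phi^{(q)}d\mu\Big).$$
This map sends $C_c^\infty$ onto $\mathbb R^q$. Otherwise $\mu$ would solve a nontrivial homogeneous differential equation with constant coefficients in the sense of distributions. It would then have a smooth density, which (C5) excludes.

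Consequently $\mathcal T_\mu$ is already onto on the span $\mathcal E$ of finitely many dictionary functions. Choose $\phi_*\in\mathcal E$ with $\mathcal T_\mu\phi_*=(1,0,\ldots,0)$. Then $\int\phi_*^2d\mu>0$.

Choose $\theta$ within $\tau$ of $y_0+\omega$. Let $\hat\mu$ be $r^{-\alpha}$ times the empirical law of $(\hat\varepsilon_i-\theta)/r$. For each fixed test function, the integrals against $\hat\mu$ and $\mu_r$ differ by $o(1)$ whp, uniformly in the stated $r$. Indeed, the arguments are shifted by at most $3L^{-6}$, and Bernstein's inequality applies because $n_0r^\alpha\ge L^{10}$.

For small $r_0$, there is therefore $\phi\in\mathcal E$, as close to $\phi_*$ as we wish, with $\mathcal T_{\hat\mu}\phi=(1,0,\ldots,0)$ exactly. For a small constant $c$, the function $c\ell^{-1}\phi\{(y-\theta)/r\}$ is a candidate, and
$$r\hat\gamma\asymp r^\alpha/\ell,\qquad \hat v\asymp r^\alpha/\ell^2,\qquad cr^\alpha\le\hat\pi\le C\ell^2r^\alpha.$$
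Thus $\hat\sigma^2\asymp r^{2-\alpha}\ge r^\alpha$, and all of (2.1) holds.

For (i), use $\mu=F$, $r=1$ and $y_0=0$. The map $\mathcal T_F$ is onto, since a nonzero polynomial times the characteristic function of $F$ cannot vanish identically. Also $\operatorname{var}\phi_*(\varepsilon)>0$. Otherwise $\phi_*$ would be constant on the support of $F$, which has no isolated points, and so $E\phi_*'(\varepsilon)=0$. The preceding argument now applies. For $q=1$, the variational formula for $I(F)$ lets us choose $\phi_*$ with $E\phi_*^2(\varepsilon)\le1/I(F)+\eta/2$. □

Write $\|h\|_*=\|h\|+\|h\|_1/\sqrt k$. A function of $z$ also denotes its vector of sample values.

**Lemma 4.** *On a new set of $n'\in[n_0,n]$ observations, the following hold whp.*

*(i) Fix $J$ with $K=2^{Jd}\le Cn'/L^2$. Each cube contains $O(n'/K)$ observations. In a basis rescaled from the unit cube, each local least squares coefficient is a combination of the responses in its cube, with weights $O(K/n')$. In particular, fitting in $\mathcal V_J$ is uniformly bounded in the supremum norm.*

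*(ii) For all $h,h'$, $|h^\top(\widehat\Sigma-\Sigma)h'|\le CL^{-1}\|h\|_*\|h'\|_*$.*

*(iii) In the setting of Lemma 2, take $O(p)$ vectors $h$ determined by the covariates, with $\|h\|_*\le C$. For each of them, $w=Vh$ satisfies*
$$\|w\|\le C\sqrt{n'},\qquad |w^\top\nu|+\max_i|w_i\xi_i|\le C\hat\sigma\sqrt{n'}/L,\qquad |w^\top\xi|\le C\hat\sigma\sqrt{n'L}.$$

*Proof.* By (C2), the normalized population Gram matrix of each cube has eigenvalues bounded away from zero and infinity. It has fixed size, and its empirical version differs from it by $O(\sqrt{KL/n'})=o(1)$. This proves (i).

By (C3) and (C4), $\|P^\perp\nu\|$ and every $\|P^\perp m_j\|$ are at most $C\sqrt n(n/L^4)^{-s/d}\le n^{-c}$. Let $\widetilde X$ have rows $\tilde x_i^\top$. The $k$-sparse unit vectors have a net of size $e^{CkL}$, and the range of $P$ has dimension $O(n/L^4)$. Sub-Gaussian concentration gives, uniformly over such vectors,
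$$|h^\top(\widetilde X^\top\widetilde X/n'-\Sigma)h'|\le C\sqrt{kL/n'},\qquad \|P\widetilde Xh\|\le C\sqrt{n/L^4+kL}.$$
For the second bound, condition on the $z_i$. It follows that $\|Vh-\widetilde Xh\|\le C\sqrt{n'}/L$, which proves (ii) for $k$-sparse vectors. Sorting coordinates by size writes any $h$ as a sum of $k$-sparse vectors whose norms total at most $\|h\|_*$. This proves (ii) in general.

For (iii), the bound on $\|w\|$ follows from (ii). Conditioning on the $z_i$ gives $\|V^\top\nu\|_\infty\le C\sqrt L\,n^{-c}$. Hence $|w^\top\nu|\le C\sqrt{kL}\,n^{-c}$, which suffices because $\hat\sigma\ge\sqrt{k/n}$. By (i) and (C2), the entries of $V$ are $O(L)$, so $\|w\|_\infty\le C\sqrt kL$. Then (B.3) gives $|w_i\xi_i|\le C\hat\sigma\sqrt{n'}L^{-3}$. Bernstein's inequality, conditional on the covariates, gives the last bound. □

**Lemma 5.** *If the pilot is $\tau$-accurate and Step 2 continues, then whp the new pilot is $\tau/2$-accurate. The offset changes by at most $2L$.*

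*Proof.* We have $\widehat B\le4\tau L^{-5}$, so (2.3) and (B.3) give $\|R\|_\infty\le C\tau L^{-5}$. Put $\Lambda=\tau/L^2$. By Lemma 4(iii) and (2.3),
$$\|V^\top(\nu+\xi)/n_0\|_\infty\le C\hat\sigma L^{3/2}/\sqrt n\le\Lambda/(2\sqrt k).$$
Let $h$ be the new $\bar\beta$ minus $\beta$. Comparing the penalized criterion at these two points gives
$$\tfrac14h^\top\widehat\Sigma h+\tfrac12\Lambda\|h\|_1/\sqrt k\le\Lambda^2+2\Lambda\|h\|.$$
Thus $\|h\|_*\le2\Lambda+5\|h\|$. Lemma 4(ii) then yields $\|h\|\le C\tau/L^2$.

On the next block, whp $\max_i|h^\top x_i|\le C\tau/L$. The number of cubes is $O(N_t)$, and $N_t\le nL^{-19}$ by (2.3) and (B.2). So Lemma 4(i) applies. With Bernstein's inequality and (B.3), it gives
$$\|\nu-\bar g-\omega'\|_\infty\le C\Big(\frac\tau L+\hat\sigma\sqrt{\frac{N_tL}{n_0}}+\frac{\hat\sigma^2}{L^5\tau}\frac{N_tL}{n_0}\Big)\le\frac{C\tau}L.$$
These two bounds imply $\tau/2$-accuracy. □

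### Appendix C  Proofs of Theorems 1 and 3

By Lemmas 1 and 5, with probability tending to one the pilot of every round $t\le T$ is $\tau_t$-accurate, with offset $O(L^2)$. We may apply Lemmas 2 and 3 in every round, including round $T$.

Lemma 3(i) and the failure of (2.3) give $n\tau_T^2\le CL^8N_T$. Hence
$$\tau_T\le CL^4\sqrt{k/n}+CL^5n^{-s/(2s+d)}\le n^{-c}. \tag{C.1}$$
For a sufficiently large fixed $q$, the score of Lemma 3(i) then satisfies (2.4). This proves Theorem 1(i).

If $kL^{10}=o(\sqrt n)$, then (C.1) and $s>d/2$ give $L^2\tau_T^2\sqrt n\to0$. So the score of order one in Lemma 3(i) satisfies (2.4), and $\hat\sigma^2\le1/I(F)+\eta$. Lemma 2 supplies the reverse bound. This proves Theorem 1(ii).

Now assume (C5). By (1.2), $nr_n^\alpha\ge\max(r_n^{-d/s},k)$. Consider a round with $r=2^{-t}\ge L^{35}r_n$. If $r>r_0$, the procedure continues by (C.1). Otherwise, $N_t\le L^{14}r^{-d/s}+k$ implies $nr^\alpha\ge L^{21}N_t/2$. Lemma 3(ii) with $q=1$ then provides a score with
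$$\hat\sigma^2N_t\le Cnr^2L^{-21}\le n\tau_t^2L^{-8},$$
so the procedure again continues. Therefore $\tau_T\le L^{29}r_n$, which proves Theorem 3.

It suffices to prove Theorem 1(iii) for $\eta$ so small that $n^\eta r_n\to0$. Take a dyadic $r\asymp n^\eta r_n$ and a fixed $q\ge1/\eta$. Lemma 3(ii) gives an admissible score of this scale and order in round $T$. Since $4\tau_T/r\le n^{-\eta/2}$, it has $\widehat B\le L\tau_T/\sqrt n$. By (B.2), it satisfies (2.4). The selected score therefore has
$$\hat\sigma\le Cr^{1-\alpha/2}\le n^\eta r_n^{1-\alpha/2}.\qquad\square$$

### Appendix D  Proofs of Theorems 2 and 4

In Step 3, (2.4) and (B.3) give $\|R\|_\infty\le C\hat\sigma/(L\sqrt n)$. Put $U=\nu+\xi+R$. For the vectors $w$ of Lemma 4(iii),
$$w^\top U=w^\top\xi+O(\hat\sigma\sqrt n/L),\qquad |w^\top U|\le C\hat\sigma\sqrt{nL}. \tag{D.1}$$
Let $\widehat\beta^o$ minimize $\mathcal L$ among vectors supported on $S$. By Lemma 4(ii), $\|\widehat\Sigma_{SS}-\Sigma_{SS}\|\to0$, and
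$$\widehat\beta^o_S-\beta_S=\widehat\Sigma_{SS}^{-1}V_S^\top U/n'.$$

*Asymptotic normality.* For a deterministic unit vector $v$, take $w=V_S\widehat\Sigma_{SS}^{-1}\Sigma_{SS}^{1/2}v$. Then $\|w\|^2/n'\to1$. Given the earlier blocks and the covariates, $w^\top\xi/(\hat\sigma\sqrt{n'})$ is a sum of independent centred terms. The terms are $O(1/L)$ by Lemma 4(iii), and their total variance tends to one by Lemma 2. The Lindeberg theorem, (D.1) and the Cramér–Wold device give the stated limit for $\widehat\beta^o$. Replacing $S$ by $\{1,\ldots,p\}$ proves Theorem 2.

*Sparsity.* Let $e_j$ denote a coordinate vector. Apply (D.1) with $h=\widehat\Sigma_{SS}^{-1}e_j$ for $j\in S$, and with $h=e_j-\widehat\Sigma_{SS}^{-1}\widehat\Sigma_{Sj}$ for $j\notin S$, padding with zeros. These vectors have $\|h\|_*\le C$ by Lemma 4(ii). We obtain
$$\|\widehat\beta^o-\beta\|_\infty+\max_{j\notin S}|\partial_j\mathcal L(\widehat\beta^o)|\le C\hat\sigma\sqrt{L/n}<\lambda.$$
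The signal condition gives $|\widehat\beta_j^o|>(\ell+2)\lambda$ for $j\in S$. Thus $\widehat\beta^o$ is stationary and has support $S$.

*Uniqueness.* The function $p_\lambda(|y|)+y^2/\{2(\ell+1)\}$ is convex. If $h$ is the difference of two stationary points, monotonicity of its subdifferential gives $h^\top\widehat\Sigma h\le\|h\|^2/(\ell+1)$. If both points are $k$-sparse, Lemma 4(ii) gives $h^\top\widehat\Sigma h\ge\|h\|^2/(2\kappa)$. Hence $h=0$, and $\widehat\beta=\widehat\beta^o$.

The last assertion of Theorem 4 follows from Theorem 1(iii), applied with $\eta/2$. □

### Appendix E  Proof of Theorem 5

Write $\mathsf H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. This quantity is subadditive over products and does not increase under measurable maps. Shifting a density with Fisher information $W$ by $y$ costs at most $Wy^2/4$.

*A mixture representation of $F$.* Take a Lipschitz dyadic partition $\sum_{l\ge0}\phi_l^2=1$ on $\{D>0\}$, with $|\phi_l'|\le C2^l$. Here $\phi_0$ is supported on $\{D\ge1/2\}$, and $\phi_l$ is supported on $\{2^{-l-1}\le D\le2^{-l+1}\}$ for $l\geq1$. Write $f\phi_l^2=\pi_lf_l$, with $f_l$ a density. By (C6),
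$$\pi_l\le C2^{-l\alpha},\qquad \pi_lI(f_l)\le2\int\phi_l^2f'^2/f+8\int f\phi_l'^2\le C2^{l(2-\alpha)}.$$
Generate each error by drawing a label $l$ with probability $\pi_l$ and then drawing from $f_l$. Let $W_i$ be the Fisher information of the component drawn for observation $i$. Summing the two geometric bounds gives, for $y\ge1$,
$$E\min(W_i,y)\le Cy^{1-\alpha/2},\qquad \Pr(W_i>y)\le Cy^{-\alpha/2}. \tag{E.1}$$

We compare two priors whose values of $\beta_j$ are $t$ and $t+\delta$. The covariates and labels have the same law under both. So $\mathsf H^2$ for the data is at most the expectation of $\mathsf H^2$ given the covariates and labels. Below, the variables $\zeta$ are independent, with a fixed density on $[-1,1]$ of finite Fisher information $I_0$.

*Case 1: $r_n=n^{-s/(\alpha s+d)}$.* Take $j=1$ and $\beta_2=\cdots=\beta_k=1$. For each dyadic cube $Q$, let $\varphi_Q$ be a rescaled smooth bump with values in $[0,1]$. It equals one on $Q$ and is supported on the concentric cube of three times the side. Choose $J_*$ with $2^{-J_*s}\asymp r_n$, and put
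$$g=\sum_{J\ge J_*}\ \sum_{Q\text{ of level }J}a_J\zeta_Q\varphi_Q,\qquad a_J=c\,2^{-J_*s}4^{-(J-J_*)s}.$$
The Hölder norm of $g$ is at most $C\sum_Ja_J2^{Js}\le\kappa/2$ for small $c$. Use $\nu=g$ under the first prior and $\nu=g-\delta m_1$ under the second, where $\delta\le1/2$. Passing from the first to the second adds $\delta v$ to the response vector, where $v_i=\tilde x_{i1}$.

The same shift can be produced in another way. For any finite sum $h=\sum h_Q\varphi_Q$, shift $\zeta_Q$ by $\delta h_Q/a_{J(Q)}$ and shift $\varepsilon_i$ by $\delta\{v_i-h(z_i)\}$. The conditional $\mathsf H^2$ is therefore at most $\delta^2\mathcal Q(v)/4$, where
$$\mathcal Q(v)=\inf_h\Big[\sum_iW_i\{v_i-h(z_i)\}^2+I_0\sum_Qh_Q^2/a_{J(Q)}^2\Big].$$
This is a quadratic form in $v$, being the decreasing limit of the forms obtained from finitely many levels. It depends only on the $z_i$ and the labels. Given these, the $v_i$ are independent and centred, with bounded variances. Hence $E\mathcal Q(v)\le Cn\,E\mathcal Q(e_1)$.

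Taking $h=0$, or taking the level-$J$ bump whose cube contains $z_1$, gives
$$\mathcal Q(e_1)\le\min\Big\{W_1,\ I_0a_J^{-2}+\sum_{i\ge2}W_i1(\|z_i-z_1\|_\infty\le2^{1-J})\Big\}.$$
Let $y_*=2I_0a_{J_*}^{-2}\asymp r_n^{-2}$. For $y\ge y_*$, choose the largest $J$ with $I_0a_J^{-2}\le y/2$. Then $2^{-Jd}\le Cr_n^{d/s}(y/y_*)^{-d/(4s)}$.

The two entries of the minimum are independent. Apply Markov's inequality to the sum, with each $W_i$ truncated at $y$. Using (E.1) and $nr_n^{\alpha+d/s}=1$, we get
$$\Pr\{\mathcal Q(e_1)>y\}\le Cn2^{-Jd}y^{-\alpha}\le Cr_n^\alpha(y/y_*)^{-\alpha-d/(4s)}.$$
Since $\alpha\ge1$, the integral of this bound over $y\ge y_*$ is $O(r_n^{\alpha-2})$. By (E.1), $E\min(W_1,y_*)$ is also $O(r_n^{\alpha-2})$. Thus
$$\mathsf H^2\le C\delta^2nr_n^{\alpha-2}=C\delta^2/\delta_n^2.$$

*Case 2: $r_n=(k/n)^{1/\alpha}$.* Take $\nu=0$ and use only the first $k$ covariates. Put $\beta_l=1+\zeta_l/2$ for $l\ne j$, where $j$ is chosen below. By (E.1), there is $y\asymp r_n^{-2}$ with $n\Pr(W_1>y)\le k/200$.

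Let $\Pi$ project $\mathbb R^k$ onto the orthogonal complement of $\{x_i:W_i>y\}$, and put $B_j=\sum_iW_i(x_i^\top\Pi e_j)^2+4I_0$. Then
$$\sum_jE(1-\Pi_{jj})\le k/200,\qquad \sum_jEB_j\le Ckny^{1-\alpha/2}.$$
Some deterministic $j$ therefore has $E(1-\Pi_{jj})\le1/100$ and $EB_j\le C/\delta_n^2$. In particular, $\Pr(\Pi_{jj}<1/2)\le1/50$.

When $\Pi_{jj}\ge1/2$, let $h=\Pi e_j/\Pi_{jj}$. Shift $\zeta_l$ by $-2\delta h_l$ for $l\ne j$, and shift $\varepsilon_i$ by $\delta h^\top x_i$. Since $h_j=1$, this adds exactly $\delta x_{ij}$ to $Y_i$. The conditional cost is at most $\delta^2B_j$. Consequently,
$$\mathsf H^2\le1/25+C\delta^2/\delta_n^2.$$

*Conclusion.* In both cases, take $\delta=2c\delta_n$ with $c$ small. Then $\mathsf H^2\le1/9$, so the total variation distance is at most $1/3$. Every test between the two priors has an error probability of at least $1/3$. The choice $t=1$ gives the estimation bound, and $t=0$ gives the selection bound. □
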